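\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{ntn}{Notations}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\tot}{\operatorname{sum}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Decomposing the Determinant Tensor]{Decomposing the Determinant Tensor into $2^{O(n(\log\log n)^2)}$ Rank One Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a method that expresses the $n\times n$ determinant as a sum of $(\log n)^{O(n)}$ products of determinants of size at most $\lceil n^{2/3}\rceil$. It combines a constant term identity for the determinant with a configuration of lattice points on a sphere. By iterating the method, we show that the $n\times n$ determinant tensor has rank at most $2^{O(n(\log\log n)^2)}$ over every field. In characteristic zero, the same bound follows for the Waring rank of the determinant.
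\end{abstract}

\maketitle

\section{Introduction}

A multilinear form in $n$ vector arguments is a tensor of order $n$, and the simplest such tensors are the products of $n$ linear forms, one in each argument. A Canonical Polyadic (CP) decomposition writes a tensor as a sum of these products. The length of a shortest decomposition is the tensor rank, which is a basic measure of complexity in algebra and geometry \cite{Lan}.

The rank of the determinant tensor $\det_n$ is far from understood. The Leibniz formula has $n!$ terms, and Derksen \cite{Der} reduced this number to $(5/6)^{\lfloor n/3\rfloor}n!$. Using sparse optimization, Kim, Ju, and Kim \cite{KJK} found a decomposition of $\det_4$ with $12$ terms in characteristic $\neq2$. Han, Ju, and Kim \cite{HJK} proved that $12$ is optimal, so progress on this upper bound has to concern larger matrices. The $12$-term formula extends to one with $n!/2^{\lfloor (n-2)/2\rfloor}$ terms \cite{JKK}. Houston, Goucher, and Johnston \cite{HGJ} bounded the rank by the Bell number $B_n$, and they obtained exponential bounds in each fixed positive characteristic. Recently, Ju, Choi, and Kim \cite{JCK} proved the bound $B_n-2^{n-1}+n+1$ in characteristic zero, which is again $12$ for $n=4$. In characteristic zero, all these bounds are of the form $2^{(1-o(1))n\log_2 n}$. On the other hand, the lower bound of \cite{HJK} is $n^{n-1}/(n-1)!$, which is less than $e^n$.

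In this paper, we prove that
\begin{equation}\label{IntroBound}
\rank({\det}_n)\leq 2^{O(n(\log\log n)^2)}
\end{equation}
over every field, with an absolute implied constant. In characteristic zero, this determines the logarithm of the rank up to a factor $O((\log\log n)^2)$. The result is asymptotic, and it gives no new bound for small $n$.

Let us outline the method. We split each argument $v_i$ of the determinant into a sum of $O(n)$ vectors whose coordinates are Laurent polynomials. A constant term identity then recovers $\det(v_1,\dots,v_n)$ from the splittings. Each term of the identity involves a \emph{symmetric} multilinear form and an assignment of distinct symbols to the $n$ arguments. We divide the arguments into blocks of size about $n^{2/3}$ and choose splittings with two properties. First, apart from few exceptions, all arguments share one short list of building pieces. This makes the symmetric form cheap to decompose by interpolation. Second, different blocks use different symbols. This turns the signed sum over the assignments into a product of small determinants, to which we apply the method again.

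Several of the ingredients have well-known origins. The use of lattice points on a sphere is due to Behrend \cite{Beh}. Translating a box by such points and slicing it by inner products is a standard way to construct Ruzsa--Szemer\'edi graphs \cite{RS,FLN}. The idea that one sum can serve many blocks, each of which cancels the summands it does not need, comes from coded caching \cite{MN}; its relation to those graphs is explained in \cite{STD}. Our identity can be read as a discrete Stokes formula on a cube, and it uses constant terms in the spirit of Good's proof of MacMahon's master theorem \cite{Good}. We prove all the statements that we need from these subjects.

The rest of the paper has three sections. Section \ref{Sect:Preliminaries} collects facts on tensor rank and two combinatorial lemmas. Section \ref{Sect:Method} establishes the constant term identity. In Section \ref{Sect:Result}, we construct the splittings, count the terms, and obtain \eqref{IntroBound} as Theorem \ref{MainThm}.

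\section{Preliminaries}\label{Sect:Preliminaries}

This section fixes our conventions and prepares the tools for the construction.

\subsection{Tensor Rank}

\begin{ntn} The following symbols keep their meaning in all sections:
\begin{itemize}
\item $\K$ : an arbitrary field, of characteristic $p\geq0$;
\item $V=\K^n$, and $[s]=\{1,\dots,s\}$;
\item $\mathfrak S_s$ : the symmetric group on $[s]$;
\item $\log$ : the logarithm to base $2$;
\item $m=\lceil n^{2/3}\rceil$, $\ L=\lceil\log n\rceil^4$, and $\ d=\lceil5\log n\rceil$.
\end{itemize}
Implied constants, and the meaning of ``sufficiently large $n$'', never depend on $\K$.
\end{ntn}

\begin{dfn}[Tensor rank]
The \emph{rank} of a multilinear form $\mathcal T:V^n\to\K$ is the least $r$ for which there are $\ell_{j,i}\in V^*$ with
\[
\mathcal T(v_1,\dots,v_n)=\sum_{j=1}^r\ell_{j,1}(v_1)\cdots\ell_{j,n}(v_n).
\]
The \emph{determinant tensor} $\det_n$ sends $(v_1,\dots,v_n)$ to the determinant of the matrix with these columns. We write $r(n)$, or $r_\K(n)$, for its rank, and we set $r(0)=1$.
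\end{dfn}

\begin{lem}\label{LemRank}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $[n]=Y\sqcup X_1\sqcup\dots\sqcup X_q$. For any linear forms $\ell_i$ and $\ell_{i,j}$, the tensor
\[
\prod_{i\in Y}\ell_i(v_i)\cdot\prod_{b=1}^q\det\big(\ell_{i,j}(v_i)\big)_{i\in X_b,\ 1\leq j\leq|X_b|}
\]
has rank at most $\prod_b r(|X_b|)$.
\item[(b)] If $\K'/\K$ has finite degree $\delta$, then $r_{\K'}(n)\leq r_\K(n)\leq\delta^n r_{\K'}(n)$.
\item[(c)] If $p>0$, then $r(n)\leq(2p)^n$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), substitute a shortest decomposition for each determinant and expand the product. The first inequality in (b) is clear. For the second, take a decomposition over $\K'$, expand every linear form in a $\K$-basis of $\K'$, and apply a $\K$-linear map $\K'\to\K$ that fixes $1$.

A sharper form of (c) is in \cite{HGJ}, but the following argument suffices. If $\sigma\in\mathfrak S_n$ has $s$ cycles, then $\sgn(\sigma)=(-1)^n(p-1)^s$ in $\K$. The integer $(p-1)^s$ counts the maps $\chi:[n]\to[p-1]$ with $\chi\circ\sigma=\chi$. Hence $(-1)^n\det(x_{ij})$ is the sum, over all $\chi$, of the permanent of the matrix obtained by setting $x_{ij}=0$ whenever $\chi(i)\neq\chi(j)$. Each of these permanents has rank at most $2^n$ by Ryser's formula \cite{Rys},
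\[
\operatorname{per}(x_{ij})=\sum_{S\subseteq[n]}(-1)^{n-|S|}\prod_{j=1}^n\sum_{i\in S}x_{ij}.\qedhere
\]
\end{proof}

We will pass from polynomial identities to CP decompositions by the usual interpolation argument.

\begin{lem}\label{LemInterp}
Let $\mathcal M$ be a finite set of Laurent monomials whose exponents lie in $[-N,N]$, and suppose that $|\K|>2N+1$. Then every linear functional on the span of $\mathcal M$ is a linear combination of at most $|\mathcal M|$ evaluations at points with coordinates in $\K\setminus\{0\}$.
\end{lem}

\begin{proof}
After multiplication by a monomial, an element of the span becomes a polynomial of degree at most $2N$ in each variable. It is therefore zero if it vanishes at all such points. Thus the evaluations span the dual space, and they contain a basis of it.
\end{proof}

The number of monomials of degree at most $s$ in $t$ variables is $\binom{s+t}{s}$. This number is symmetric and nondecreasing in $s$ and $t$, and it is at most $(e(s+t)/s)^s$. Consequently,
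\begin{equation}\label{Count}
\binom{s+t}{s}\leq(\log n)^{O(n)}\quad\text{if}\quad\min(s,t)\leq6n\ \text{ and }\ \max(s,t)\leq n(\log n)^{O(1)}.
\end{equation}

\subsection{Points on a Sphere}

In the next lemma, $P$ will index a basis of $V$, and $\mathcal B$ will index the blocks of arguments.

\begin{lem}\label{LemSphere}
For sufficiently large $n$, there are an integer $k$ and sets $P,\mathcal B\subseteq\mathbb Z^k$ with $|P|=n$ and $|\mathcal B|=\lceil n/m\rceil$ such that:
\begin{enumerate}
\item[(a)] $|P+\mathcal B|\leq21n(\log n)^2$;
\item[(b)] for each $b\in\mathcal B$, a sequence $I_1,I_2,\dots$ in $P$ has at most $L$ terms if every difference $I_{s+1}-I_s$ belongs to $\{b-b' : b'\in\mathcal B,\ b'\neq b\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k$ be the least positive integer with $k^{2k}\geq n$. For large $n$, we have $k\leq\log n$ and
\[
k^{2k}\leq e^2k^2(k-1)^{2k-2}<e^2k^2n.
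\]
Let $P$ be any set of $n$ points in $\{0,\dots,k^2-1\}^k$. The squared Euclidean norm takes at most $k^3$ values on $\{0,\dots,k-1\}^k$. Hence at least $k^{k-3}\geq\sqrt n/(\log n)^3$ points of this cube have the same norm. For large $n$, we may choose $\lceil n/m\rceil$ of them to form $\mathcal B$. Then
\[
|P+\mathcal B|\leq(k^2+k)^k\leq ek^{2k}\leq e^3k^2n,
\]
which gives (a). For distinct $b,b'\in\mathcal B$, we have $\langle b-b',b\rangle=\frac12\|b-b'\|^2>0$. So the integers $\langle I_s,b\rangle$ increase strictly along a sequence as in (b). They lie in $[0,k^4)$, and (b) follows.
\end{proof}

\subsection{Dispersers}

We also need short lists of symbols such that half of the alphabet never contains many whole lists. This is the standard probabilistic construction of a disperser \cite{Sip}.

\begin{lem}\label{LemLists}
Let $n\geq2$, and let $\mathcal J$ be a set with at most $n^2$ elements. There are $\gamma_1(J),\dots,\gamma_d(J)\in[2m]$, for $J\in\mathcal J$, such that the sets $\gamma(J)=\{\gamma_1(J),\dots,\gamma_d(J)\}$ have the following property. For every $H\subseteq[2m]$ with $|H|\leq m$, fewer than $m/\log n$ elements $J$ satisfy $\gamma(J)\subseteq H$.
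\end{lem}

\begin{proof}
Choose all $\gamma_\alpha(J)$ independently and uniformly, and put $s=\lceil m/\log n\rceil$. The probability that $\gamma(J)\subseteq H$ holds for some such $H$ and $s$ different elements $J$ is at most
\[
2^{2m}\,n^{2s}\,2^{-ds}\leq2^{2m}n^{-3s}\leq2^{-m}<1.\qedhere
\]
\end{proof}

\section{Method}\label{Sect:Method}

Let $C$ be a finite set, whose elements we call \emph{symbols}. Let $R=\K[u_c^{\pm1}:c\in C]$, and let $\CT:R\to\K$ take the constant term. An \emph{array} is a tuple $A=(A[c])_{c\in C}$ of vectors in $V\otimes R=R^n$. We put $\tot(A)=\sum_{c\in C}A[c]$.

\begin{dfn}[Splitting]
An array $A$ is \emph{regular at $c$} if no entry of $A$ involves a negative power of $u_c$, and every monomial in $A[c]$ contains a positive power of $u_c$. A \emph{splitting} of $v\in V$ is a family of arrays $A(G)$, indexed by the sets $G\subseteq C$ with $|G|\leq n$, such that
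\[
\tot(A(G))=v,\qquad A(G)\text{ is regular at every }c\in G.
\]
The \emph{coefficients} of the splitting are the arrays
\[
a(S)=\sum_{G\subseteq S}(-1)^{|S\setminus G|}A(G)\qquad(S\subseteq C,\ |S|\leq n).
\]
\end{dfn}

By M\"obius inversion, the coefficients are characterized by $A(G)=\sum_{S\subseteq G}a(S)$. They satisfy
\begin{equation}\label{SumCoeff}
\tot(a(\emptyset))=v,\qquad\tot(a(S))=0\quad\text{for }S\neq\emptyset.
\end{equation}
Moreover, if $|S|<n$ and $c\notin S$, then the array
\begin{equation}\label{RegCoeff}
a(S)+a(S\cup\{c\})=\sum_{G\subseteq S}(-1)^{|S\setminus G|}A(G\cup\{c\})
\end{equation}
is regular at $c$.

Now fix $v_1,\dots,v_n\in V$. For $0\leq s\leq n$, a sequence $\bc=(c_1,\dots,c_s)$ of symbols, and arrays $A_1,\dots,A_s$, define
\[
D_\bc(A_1,\dots,A_s)=\CT\sum_{\pi\in\mathfrak S_s}\sgn(\pi)\det\big(A_1[c_{\pi(1)}],\dots,A_s[c_{\pi(s)}],v_{s+1},\dots,v_n\big).
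\]
For $s=n$, this form does not depend on the vectors $v_i$. It has two properties that we use repeatedly.
\begin{enumerate}
\item[(D1)] It is alternating in $c_1,\dots,c_s$, and it is $\K$-multilinear and \emph{symmetric} in $A_1,\dots,A_s$. A factor from $R$ may be moved from one array to another.
\item[(D2)] It vanishes if $A_1,\dots,A_s$ are all regular at $c_s$.
\end{enumerate}
The symmetry holds because exchanging two arrays changes both the sign of the determinant and the sign of $\pi$. For (D2), note that every determinant in the sum then involves only positive powers of $u_{c_s}$.

Finally, for $i\in[n]$ and $T\subseteq[n]$, we define a weight in $\K$ by
\[
w(i,T)=\begin{cases}
1/|T| & \text{if $i\in T$ and $|T|\neq0$ in $\K$},\\
1 & \text{if $i\in T$, $i=\min T$, and $|T|=0$ in $\K$},\\
0 & \text{otherwise}.
\end{cases}
\]
The second case occurs only in positive characteristic. For every nonempty $T$, we have $\sum_{i\in T}w(i,T)=1$.

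\begin{prop}\label{PropIdentity}
For each $i\in[n]$, let $a_i(S)$ be the coefficients of a splitting of $v_i$. Then
\begin{equation}\label{Identity}
\det(v_1,\dots,v_n)=(-1)^n\sum_{\bc}\sum_{S_1,\dots,S_n}\Big(\prod_{i=1}^nw(i,T_{c_i})\Big)D_\bc\big(a_1(S_1),\dots,a_n(S_n)\big).
\end{equation}
Here $\bc$ runs over the sequences of $n$ distinct symbols, each $S_i$ runs over the subsets of $\{c_1,\dots,c_n\}$, and $T_c=\{j:c\in S_j\}$.
\end{prop}

\begin{proof}
For $0\leq s\leq n$, put
\[
\Phi_s=\sum_{\substack{c_1,\dots,c_s\\ \text{distinct}}}\ \sum_{S_1,\dots,S_s\subseteq\{c_1,\dots,c_s\}}\Big(\prod_{i=1}^sw(i,T_{c_i})\Big)D_\bc\big(a_1(S_1),\dots,a_s(S_s)\big),
\]
where $T_c=\{j\in[s]:c\in S_j\}$. Since $\Phi_0=\det(v_1,\dots,v_n)$, it is enough to show that $\Phi_s=-\Phi_{s-1}$ for $s\geq1$.

The product of the weights vanishes unless $c_i\in S_i$ for all $i$. So we may impose the condition
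\begin{equation}\label{Union}
S_1\cup\dots\cup S_s=\{c_1,\dots,c_s\}.
\end{equation}
Fix sets $S_1,\dots,S_s$ whose union has $s$ elements, and fix an ordering $\mathbf f=(f_1,\dots,f_s)$ of the union. By (D1), the sum over all orderings $\bc$ equals $\det(M)\,D_{\mathbf f}(a_1(S_1),\dots,a_s(S_s))$, where $M=(w(i,T_{f_j}))_{i,j\in[s]}$. Every column of $M$ has sum $1$. Thus $\det(M)$ does not change if we replace its last row by $(1,\dots,1)$. This means that, under condition \eqref{Union}, we may replace the product of the weights in $\Phi_s$ by
\[
W=\prod_{i<s}w(i,T_{c_i}).
\]

Next fix $\bc$, and put $F'=\{c_1,\dots,c_{s-1}\}$. The number $W$ depends on the sets $S_j$ only through $S_j\cap F'$, and it vanishes unless $c_i\in S_i$ for all $i<s$. Hence the sum over the tuples satisfying \eqref{Union} is the sum over all tuples of subsets of $F'\cup\{c_s\}$, minus the sum over all tuples of subsets of $F'$. By multilinearity, the first of these sums is
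\[
\sum_{S_1,\dots,S_s\subseteq F'}W\cdot D_\bc\Big(\big(a_j(S_j)+a_j(S_j\cup\{c_s\})\big)_{j\in[s]}\Big),
\]
which is zero by \eqref{RegCoeff} and (D2). We are left with
\[
\Phi_s=-\sum_{\substack{c_1,\dots,c_{s-1}\\ \text{distinct}}}\ \sum_{S_1,\dots,S_s\subseteq F'}W\sum_{c_s\in C}D_\bc\big(a_1(S_1),\dots,a_s(S_s)\big).
\]
We have included the values $c_s\in F'$, which contribute zero by (D1).

Consider the summand of $D_\bc$ indexed by $\pi$, and let $j=\pi^{-1}(s)$. Summation over $c_s$ replaces its $j$-th column by $\tot(a_j(S_j))$. If $W\neq0$, then $S_1,\dots,S_{s-1}$ are nonempty. By \eqref{SumCoeff}, only the terms with $j=s$ and $S_s=\emptyset$ remain, and their $s$-th column is $v_s$. These are exactly the terms of $\Phi_{s-1}$.
\end{proof}

The advantage of \eqref{Identity} is that the splittings of $v_1,\dots,v_n$ can be chosen independently of each other. We use this freedom in the next section.

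\section{Main Result}\label{Sect:Result}

We first construct suitable splittings, and then we bound the rank of the right-hand side of \eqref{Identity}.

\subsection{Shared splittings}

Let $n$ be sufficiently large. Take $P$ and $\mathcal B$ from Lemma \ref{LemSphere}, and take the lists of Lemma \ref{LemLists} for $\mathcal J=P+\mathcal B$. Write the standard basis of $V$ as $(e_I)_{I\in P}$. Our set of symbols is
\[
C=C_*\sqcup\bigsqcup_{b\in\mathcal B}C_b,\qquad C_*=\{0,1,\dots,n\},\qquad C_b=\{b\}\times[2m].
\]
Since $m|\mathcal B|\leq2n$, we have $|C|\leq6n$.

For $x\in R^n$, let $x\eps_c$ denote the array with entry $x$ at $c$ and zero elsewhere. We use two kinds of building pieces. For $J\in\mathcal J$ and $\alpha\in[d]$, put
\[
Z_{J,\alpha}=\sum_{b\in\mathcal B:\ J-b\in P}u_{(b,h)}\,e_{J-b}\,\eps_{(b,h)},\qquad\text{where }h=\gamma_\alpha(J).
\]
These arrays are regular at every symbol, and there are only $O(n(\log n)^3)$ of them. For $I\in P$ and $j\in C_*$, put
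\[
E_{I,0}=e_I\eps_0,\qquad E_{I,j}=e_I\eps_j-e_I\eps_{j-1}\quad(j\geq1).
\]
There are many more arrays of this second kind, but only few of them will occur together in a nonzero term. The \emph{length} of a Laurent monomial is the sum of the absolute values of its exponents.

\begin{lem}\label{LemSplit}
Let $b\in\mathcal B$. Every $v\in V$ has a splitting with coefficients
\begin{equation}\label{Coeff}
a(S)=\sum_{J,\alpha}f^{b,S}_{J,\alpha}(v)\,Z_{J,\alpha}+\sum_{I,j}g^{b,S}_{I,j}(v)\,E_{I,j},
\end{equation}
where $f^{b,S}_{J,\alpha},g^{b,S}_{I,j}:V\to R$ are linear maps whose values involve only monomials of length at most $2L$. Moreover:
\begin{enumerate}
\item[(i)] $f^{b,S}_{J,\alpha}=0$ unless $S\subseteq C_b$ and $|S|\leq dL$;
\item[(ii)] $g^{b,S}_{I,j}=0$ unless $S=\{0,\dots,j-1\}\cup S'$ for a set $S'$ with
\[
\{b\}\times\gamma(I+b)\subseteq S'\subseteq C_b\quad\text{and}\quad|S'|\leq dL.
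\]
\end{enumerate}
\end{lem}

\begin{proof}
By linearity, it is enough to construct a splitting $A_I(G)$ of each basis vector $e_I$. Fix $G\subseteq C$ with $|G|\leq n$. Given $I$, put $J=I+b$ and $h_\alpha=\gamma_\alpha(J)$. If $(b,h_\alpha)\notin G$ for some $\alpha$, take the least such $\alpha$ and set
\begin{equation}\label{Recursion}
A_I(G)=u_{(b,h_\alpha)}^{-1}\Big(Z_{J,\alpha}-\sum_{\substack{b'\in\mathcal B\setminus\{b\}\\ J-b'\in P}}u_{(b',h_\alpha)}A_{J-b'}(G)\Big).
\end{equation}
Otherwise, set $A_I(G)=e_I\eps_\nu$, where $\nu=\min(C_*\setminus G)$. This minimum exists because $|C_*|>n$.

Since $J-b'=I+b-b'$, Lemma \ref{LemSphere}(b) shows that every branch of this recursion visits at most $L$ elements of $P$. So $A_I(G)$ is well defined, and we may argue by induction along the recursion. When we apply $\tot$ to \eqref{Recursion}, the vectors $e_{J-b'}$ with $b'\neq b$ cancel, and $e_I$ remains. Only a variable indexed outside $G$ is inverted in \eqref{Recursion}, so regularity at the symbols of $G$ is preserved. The array $e_I\eps_\nu$ also has sum $e_I$ and is regular at these symbols. Thus we have a splitting of $e_I$.

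To find its coefficients, put $y_c=1$ for $c\in G$ and $y_c=0$ for $c\notin G$. Let $A_{I,\alpha}(G)$ denote the right-hand side of \eqref{Recursion}, now for any $\alpha\in[d]$. The two cases of the definition combine into
\begin{align*}
A_I(G)={}&\sum_{\alpha=1}^d\Big(\prod_{\beta<\alpha}y_{(b,h_\beta)}\Big)(1-y_{(b,h_\alpha)})\,A_{I,\alpha}(G)\\
&+\Big(\prod_{\beta=1}^dy_{(b,h_\beta)}\Big)\sum_{j=0}^ny_0\cdots y_{j-1}\,E_{I,j}.
\end{align*}
Substitute this formula into itself until only building pieces remain, and expand using $y_c^2=y_c$. Each resulting term comes from at most $L$ applications of the formula. Each application contributes at most $d$ factors $y_c$ with $c\in C_b$, and a monomial in $u$ of length at most $2$. A term ending in some $Z_{J',\alpha}$ has no other factors $y_c$. A term ending in $E_{I',j}$ has in addition exactly the factors $y_0,\dots,y_{j-1}$, and it contains $y_c$ for all $c\in\{b\}\times\gamma(I'+b)$. Finally, $\prod_{c\in S}y_c$ is the indicator of $S\subseteq G$, so its coefficient in this expansion is $a(S)$. All the assertions follow.
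\end{proof}

\subsection{Determinants}

\subsubsection{From size $n$ to size $m$}

Inserting these splittings into \eqref{Identity} gives the following recursion.

\begin{prop}\label{PropStep}
There are absolute constants $\kappa$ and $n_0$ such that, over every field and for all $n\geq n_0$,
\[
r(n)\leq(\log n)^{\kappa n}\max\prod_{b\in\mathcal B}r(n_b).
\]
The maximum is taken over the integers $0\leq n_b\leq m$ with $\sum_bn_b\leq n$.
\end{prop}

\begin{proof}
If $0<p<dL\log n$, the assertion follows from Lemma \ref{LemRank}(c). We therefore assume that
\begin{equation}\label{CharAssume}
p=0\qquad\text{or}\qquad p\geq dL\log n.
\end{equation}
We may also assume that $|\K|\geq n^2$. Indeed, this holds after an extension of degree at most $\lceil2\log n\rceil$, which costs a factor $(\log n)^{O(n)}$ by Lemma \ref{LemRank}(b).

Partition $[n]$ into blocks $X_b$ $(b\in\mathcal B)$ of size at most $m$. For $i\in X_b$, use the splitting of $v_i$ that Lemma \ref{LemSplit} provides for $b$. Expand the double sum in \eqref{Identity} by means of \eqref{Coeff}. A \emph{term} of the expansion is specified by
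\begin{itemize}
\item a sequence $\bc$ of $n$ distinct symbols, whose set of entries we call $F$;
\item for each $i$, a \emph{label}, which is either a pair $(J_i,\alpha_i)$ selecting $Z_{J_i,\alpha_i}$, or a pair $(I_i,j_i)$ selecting $E_{I_i,j_i}$;
\item for each $i$, a set $S_i$ with $c_i\in S_i\subseteq F$ that satisfies condition (i) or (ii) of Lemma \ref{LemSplit} for the block and the label of $i$.
\end{itemize}
All other choices contribute zero. Every term satisfies
\begin{equation}\label{TotalDegree}
\sum_{c\in F\setminus C_*}|T_c|=\sum_{i=1}^n|S_i\setminus C_*|\leq dLn.
\end{equation}

For a given term, let $Y_0$ be the set of indices whose label is of the second kind, and put
\[
Y=Y_0\cup\{i:|T_{c_i}|=0\text{ in }\K\}.
\]
The \emph{pattern} of the term consists of the sets $F$, $Y_0$, and $Y$, the integers $\rho_c=|T_c|$ for $c\in F$, the labels of the indices in $Y_0$, and the symbols $c_i$ for $i\in Y$. For $c\in F\cap C_*$, conditions (i) and (ii) give
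\begin{equation}\label{Reserve}
T_c=\{i\in Y_0:j_i>c\},
\end{equation}
so these $\rho_c$ are determined by the labels. We will show that few patterns occur, and that the terms with a common pattern add up to a tensor of small rank.

\medskip
\noindent\emph{Step 1. The nonzero terms have at most $(\log n)^{O(n)}$ patterns.}

Consider a term that is nonzero as a function of $v_1,\dots,v_n$. If $c_i\in C_b$, then $S_i$ meets $C_b$, so $i\in X_b$. It follows that $|F\cap C_b|\leq m$. The elements $I_i$ for $i\in Y_0$ are distinct, since otherwise every determinant in $D_\bc$ would have two columns that are multiples of the same $e_I$. For $i\in Y_0\cap X_b$, condition (ii) gives $\{b\}\times\gamma(I_i+b)\subseteq F\cap C_b$. By Lemma \ref{LemLists}, we have $|Y_0\cap X_b|<m/\log n$, and hence $|Y_0|\leq2n/\log n$.

If $i\in Y\setminus Y_0$, then $p>0$, $c_i\notin C_*$, and $|T_{c_i}|\geq p$. By \eqref{CharAssume} and \eqref{TotalDegree}, there are at most $n/\log n$ such indices. Therefore
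\[
|Y|\leq3n/\log n.
\]

There are at most $2^{6n}3^n$ choices for $F$, $Y_0$, and $Y$. For the labels on $Y_0$ and the symbols on $Y$, the number of choices is at most
\[
\big(n(n+1)\cdot6n\big)^{3n/\log n}=2^{O(n)}.
\]
By \eqref{TotalDegree}, \eqref{Reserve}, and \eqref{Count}, there are at most $(\log n)^{O(n)}$ choices for the integers $\rho_c$. This completes Step 1.

\medskip
\noindent\emph{Step 2. The sum for one pattern is a linear functional applied to a product of small determinants.}

Fix the pattern of a nonzero term, and put $F^\circ=F\setminus\{c_i:i\in Y\}$. From that term we read off three facts:
\begin{itemize}
\item $\rho_c\neq0$ in $\K$ for all $c\in F^\circ$;
\item $\rho_{c_i}=0$ in $\K$ for all $i\in Y\setminus Y_0$;
\item $F^\circ\cap C_*=\emptyset$, and $|F^\circ\cap C_b|=n_b$, where $n_b:=|X_b\setminus Y|$.
\end{itemize}
Call a set $S\subseteq F$ \emph{allowed for $i$} if it contains no symbol $c_{i'}$ with $i'\in Y$, $i'>i$, and $\rho_{c_{i'}}=0$ in $\K$. This notion depends only on $i$ and the pattern. By the definition of $w$, a term with our pattern has $\prod_iw(i,T_{c_i})=0$ unless each $S_i$ is allowed for $i$. In the latter case, this product is the constant
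\[
w_0=\prod_{c\in F:\ \rho_c\neq0\text{ in }\K}\rho_c^{-1}.
\]

Introduce commuting variables $z_{J,\alpha}$, and variables $t_c$ for $c\in F\setminus C_*$. Write $t^S=\prod_{c\in S\setminus C_*}t_c$. For $i\in X_b$ and $c\in F$, define
\[
H_{i,c}(v)=\begin{cases}
\displaystyle\sum_St^S\sum_{J,\alpha}f^{b,S}_{J,\alpha}(v)\,z_{J,\alpha}&\text{if }i\notin Y_0,\\[3ex]
\displaystyle\sum_St^S\,g^{b,S}_{I_i,j_i}(v)&\text{if }i\in Y_0,
\end{cases}
\]
where $S$ runs over the subsets of $F$ that contain $c$ and are allowed for $i$. This is an element of $R[t,z]$ that depends linearly on $v$.

Fix an ordering $\mathbf f$ of $F$. Put $s=n-|Y_0|$, which is positive for large $n$, and put $t^\rho=\prod_{c\in F\setminus C_*}t_c^{\rho_c}$. Define a $\K$-linear functional $\Lambda$ on $R[t,z]$ by
\[
\Lambda\big(\mu\,t^\rho\,z_{J_1,\alpha_1}\cdots z_{J_s,\alpha_s}\big)=D_{\mathbf f}\big(\mu Z_{J_1,\alpha_1},Z_{J_2,\alpha_2},\dots,Z_{J_s,\alpha_s},(E_{I_i,j_i})_{i\in Y_0}\big)
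\]
for every Laurent monomial $\mu\in R$, and let $\Lambda$ vanish on all other monomials. It is well defined because $D_{\mathbf f}$ is symmetric, and it does not depend on $v_1,\dots,v_n$.

We claim that the sum of all terms with our pattern equals
\begin{equation}\label{PatternSum}
w_0\,\Lambda\Big(\sum_\bc\sgn(\bc)\prod_{i=1}^nH_{i,c_i}(v_i)\Big).
\end{equation}
Here $\bc$ runs over the orderings of $F$ with the prescribed entries on $Y$, and $\sgn(\bc)$ is the sign of the permutation that takes $\mathbf f$ to $\bc$. Indeed, expanding the product chooses an allowed set $S_i\ni c_i$ for each $i$, and a label of the first kind for each $i\notin Y_0$. The choices that violate (i) or (ii) contribute zero. The functional $\Lambda$ retains only the choices with $|T_c|=\rho_c$ for all $c\in F\setminus C_*$, and the same equality holds on $F\cap C_*$ by \eqref{Reserve}. By the first two facts above, each retained choice has the prescribed set $Y$. So the retained choices are exactly the terms with our pattern and nonzero weight. Their values agree with those in \eqref{PatternSum} by (D1), since $D_\bc=\sgn(\bc)D_{\mathbf f}$. This proves the claim.

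The signed sum over the remaining entries of $\bc$ is, up to sign, the determinant of the matrix $(H_{i,c}(v_i))_{i\notin Y,\,c\in F^\circ}$. For $i\in X_b\setminus Y$, condition (i) shows that $H_{i,c}=0$ unless $c\in C_b$. By the third fact, the matrix is block diagonal with square blocks of sizes $n_b$. Thus \eqref{PatternSum} equals
\begin{equation}\label{BlockProduct}
\pm w_0\,\Lambda\Big(\prod_{i\in Y}H_{i,c_i}(v_i)\cdot\prod_{b\in\mathcal B}\det\big(H_{i,c}(v_i)\big)_{i\in X_b\setminus Y,\ c\in F^\circ\cap C_b}\Big).
\end{equation}

\medskip
\noindent\emph{Step 3. Interpolation.}

For all $v_1,\dots,v_n$, the argument of $\Lambda$ in \eqref{BlockProduct} lies in the span of the set $\mathcal M$ of monomials that have
\begin{itemize}
\item degree at most $dLn$ in the variables $t_c$, of which there are at most $n$;
\item degree at most $n$ in the variables $z_{J,\alpha}$, of which there are at most $21dn(\log n)^2$;
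\item length at most $2Ln$ in the variables $u_c$, of which there are at most $6n$.
\end{itemize}
Apply \eqref{Count} to each group of variables, with an extra factor $2^{6n}$ for the signs of the exponents of $u$. We get $|\mathcal M|\leq(\log n)^{O(n)}$.

All exponents have absolute value at most $dLn$, and $|\K|\geq n^2>2dLn+1$ for large $n$. By Lemma \ref{LemInterp}, we may replace $\Lambda$ in \eqref{BlockProduct} by a linear combination of at most $|\mathcal M|$ evaluations. An evaluation turns every $H_{i,c}$ into a linear form on $V$. By Lemma \ref{LemRank}(a), the tensor \eqref{BlockProduct} therefore has rank at most $|\mathcal M|\prod_br(n_b)$. Summing over the patterns counted in Step 1 finishes the proof.
\end{proof}

\subsubsection{$n\times n$ case}

It remains to iterate the recursion. Each round lowers $\log\log n$ by at least a fixed amount, and it adds $O(\log\log n)$ per argument to the logarithm of the number of terms.

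\begin{thm}\label{MainThm}
There is an absolute constant $\lambda$ such that, for every field $\K$ and every $n\geq4$,
\[
\rank({\det}_n)\leq2^{\lambda n(\log\log n)^2}.
\]
\end{thm}

\begin{proof}
Put $\psi(n)=(\log\log n)^2$ for $n\geq4$, and $\psi(n)=1$ for $0\leq n\leq3$. This function is nondecreasing. Take $\kappa$ and $n_0$ from Proposition \ref{PropStep}, and enlarge $n_0$ so that $4\leq m\leq n^{0.7}$ for all $n\geq n_0$. Let $\lambda=\max(2\kappa,\log n_0)$. We prove $\log r(n)\leq\lambda n\psi(n)$ by induction on $n$.

For $n<n_0$, this follows from $r(n)\leq n!\leq n_0^{\,n}$. Let $n\geq n_0$, and put $x=\log\log n\geq1$. Since $\log0.7<-\frac12$, we have
\[
\psi(m)\leq\Big(x-\frac12\Big)^2\leq x^2-\frac x2.
\]
If $n_b\leq m$ and $\sum_bn_b\leq n$, the induction hypothesis gives $\sum_b\log r(n_b)\leq\lambda n\psi(m)$. Hence Proposition \ref{PropStep} yields
\[
\log r(n)\leq\kappa nx+\lambda n\Big(x^2-\frac x2\Big)\leq\lambda nx^2.\qedhere
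\]
\end{proof}

In characteristic zero, we can combine Theorem \ref{MainThm} with the lower bound of \cite[Theorem 4.2]{HJK} to obtain
\[
\frac{n^{n-1}}{(n-1)!}\leq\rank({\det}_n)\leq2^{\lambda n(\log\log n)^2}\qquad(n\geq4).
\]
Compared with the upper bounds of \cite{HGJ,JKK,JCK}, the factor $\log n$ in the exponent has been replaced by $O((\log\log n)^2)$.

There is also a consequence for the Waring rank $\operatorname{Wrank}({\det}_n)$, the least number of $n$-th powers of linear forms whose span contains the determinant polynomial. If $p=0$ or $p>n$, then $\operatorname{Wrank}({\det}_n)\leq2^{n-1}\rank({\det}_n)$ by \cite[Lemma 1]{HGJ}. Over such fields, we get
\[
\operatorname{Wrank}({\det}_n)\leq2^{(\lambda+1)n(\log\log n)^2}\qquad(n\geq4).
\]
For large $n$, this improves the bounds $n\cdot n!$ of \cite{JT} and $2^{n-1}(B_n-2^{n-1}+n+1)$ of \cite{JCK}.

We close with a question that our method leaves open. Han, Ju, and Kim asked whether $\rank({\det}_n)$ grows faster than every polynomial in the rank of the permanent tensor $\operatorname{perm}_n$ \cite[Question 4.4]{HJK}. Since $\rank(\operatorname{perm}_n)\geq\binom{n}{\lfloor n/2\rfloor}$ \cite{Der}, Theorem \ref{MainThm} gives
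\[
\rank({\det}_n)\leq\rank(\operatorname{perm}_n)^{O((\log\log n)^2)}.
\]
We do not know whether the exponent can be made constant in characteristic zero, that is, whether $\rank({\det}_n)=2^{O(n)}$.

\begin{thebibliography}{99}

\bibitem{Beh} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 32:331--332, 1946.

\bibitem{Der} H. Derksen. On the nuclear norm and the singular value decomposition of tensors. \emph{Found. Comput. Math.}, 16(3):779--811, 2016.

\bibitem{FLN} E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In \emph{Proc. 34th ACM Symposium on Theory of Computing}, pages 474--483, 2002.

\bibitem{Good} I. J. Good. A short proof of MacMahon's `Master Theorem'. \emph{Proc. Cambridge Philos. Soc.}, 58:160, 1962.

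\bibitem{HJK} J. I. Han, J.-H. Ju, and Y. Kim. Recursive Koszul flattenings of determinant and permanent tensors. arXiv:2503.12032, 2025.

\bibitem{HGJ} R. Houston, A. P. Goucher, and N. Johnston. A new formula for the determinant and bounds on its tensor and Waring ranks. \emph{Combin. Probab. Comput.}, 33(6):769--794, 2024.

\bibitem{JT} G. Johns and Z. Teitler. An improved upper bound for the Waring rank of the determinant. \emph{J. Commut. Algebra}, 14(3):415--425, 2022.

\bibitem{JCK} J.-H. Ju, H. Choi, and T. Kim. Improved upper bounds for the rank of the determinant tensor via Glynn's formula. arXiv:2610.18394, 2026.

\bibitem{JKK} J.-H. Ju, T. Kim, and Y. Kim. A new formula of the determinant tensor with symmetries. \emph{Linear Multilinear Algebra}, 73(16):3609--3624, 2025.

\bibitem{KJK} T. Kim, J.-H. Ju, and Y. Kim. Finding tensor decompositions with sparse optimization. arXiv:2305.13964, 2023; \emph{J. Korean Math. Soc.}, 62(1):33--49, 2025.

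\bibitem{Lan} J. M. Landsberg. \emph{Tensors: Geometry and Applications}. Graduate Studies in Mathematics 128. American Mathematical Society, 2012.

\bibitem{MN} M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. \emph{IEEE Trans. Inform. Theory}, 60(5):2856--2867, 2014.

\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976), Vol. II}, pages 939--945. North-Holland, 1978.

\bibitem{Rys} H. J. Ryser. \emph{Combinatorial Mathematics}. Carus Mathematical Monographs 14. Mathematical Association of America, 1963.

\bibitem{STD} K. Shanmugam, A. M. Tulino, and A. G. Dimakis. Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs. arXiv:1701.07115, 2017.

\bibitem{Sip} M. Sipser. Expanders, randomness, or time versus space. \emph{J. Comput. System Sci.}, 36(3):379--383, 1988.

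\end{thebibliography}

\end{document}
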